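\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\f{\hat f_n}
\def\p{\hat p_n}
\def\R{\mathbb{R}}
\def\Q{\mathcal{Q}_C}

\title{Strong consistency of the pseudo-likelihood estimator for growing
Gaussian mixtures, with and without a consistent pilot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood estimator of a Gaussian mixture takes its weights from the $L_2$ projection of a nonparametric density estimator, the pilot, and chooses the components by maximizing the resulting likelihood. It is known to be consistent for univariate mixtures of known order when the pilot is consistent. We ask whether the pilot still has to be consistent when the number of components $k_n$ grows with the sample size. The answer depends on the dimension. In dimension $d\geq2$, with unrestricted covariance matrices, the estimator is strongly consistent in $L_1$ for every bounded density with a finite second moment and for \emph{every} uniformly bounded sequence of pilots, even the zero function, provided $k_n\to\infty$ and $k_n=o(n/\ln n)$. In dimension one, and for spherical or diagonal covariance matrices in any dimension, no choice of $k_n$ has this effect. For spherical components and a uniformly consistent kernel pilot, the estimator with $k_n\to\infty$ is consistent if and only if $k_n=o(n)$. The proofs rest on a construction with bushes of thin Gaussians and on a sharp maximum principle: a nonnegative least squares fit by any number of spherical Gaussians is at most $2^{d/2}$ times as high as its target.
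\end{abstract}

\section{Introduction}
\subsection{Pseudo-likelihood estimator and its pilot}
We study density estimation in $\R^d$ by Gaussian mixtures with unrestricted means and arbitrarily small variances. Let $\theta=(\theta_1,\ldots,\theta_k)$ collect the means and covariance matrices of Gaussian densities $g_1,\ldots,g_k$, and let $\f$ be a preliminary density estimator, which we call the {\it pilot}. The pseudo-likelihood method of Kangro, Kuljus and Lember \cite{A1} assigns to $\theta$ the weights
\begin{equation}\label{weights}
v^n(\theta):=\arg\min_{w\in S_k}\Big\|\f-\sum_{i=1}^kw_ig_i\Big\|,
\end{equation}
where $S_k$ is the set of probability vectors and $\|\cdot\|$ is the $L_2$ norm. The likelihood of the mixture $\sum_iv_i^n(\theta)g_i$ is then maximized over $\theta$. For $d=1$, this function is bounded \cite{A1}. Lember, Kangro and Kuljus \cite{LKK} proved that its maximizer is strongly consistent when the true density $f$ is a univariate mixture of exactly $k$ Gaussians and the pilots are bounded and converge to $f$ in $L_2$.

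The last assumption looks unavoidable, because the weights see the data only through the pilot. Accordingly, the need for a vanishing bandwidth is noted in \cite{LKK} as a disadvantage in comparison with the doubly smoothed likelihood \cite{Seo}. However, the weights also depend on the components, and these are chosen by the likelihood. Given enough components, can the likelihood arrange them so that a wrong pilot produces the right density?

We show that it can, provided the components may point in different directions. For $d\geq2$ and unrestricted covariance matrices, the estimator is consistent with any bounded pilot (Theorem \ref{thm}). The pilot may be a kernel estimator with a fixed bandwidth, a density unrelated to the data, or zero. In the last case (\ref{weights}) picks the mixture of smallest norm, and the method becomes affine equivariant, with no tuning parameter other than $k$. On the real line, and for spherical or diagonal covariance matrices, a wrong pilot cannot in general be corrected, however many components are used (Theorem \ref{thm2}). For the estimator of \cite{A1,LKK}, we also find how fast the number of components may grow when the pilot is right: the condition $k_n=o(n)$ is necessary and sufficient.

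Section \ref{sec:setting} contains the definitions, the theorems and an outline of the arguments. The proofs occupy Sections \ref{sec:bound}--\ref{sec:incons}.

\subsection{Motivation for letting the number of components grow}
When $f$ is not a finite mixture, $k$ has to grow. For the ordinary likelihood, the usual remedy for unboundedness is then a sieve that bounds the variances from below \cite{GH,GW,GV,MM}. For fixed $k$, this bound may decrease very quickly \cite{TT}. Estimators based on pairwise comparisons of candidates need no such bound and attain nearly optimal rates \cite{Ash}, but they do not maximize a likelihood. The pseudo-likelihood is the likelihood of an actual mixture, and Theorem \ref{thm} shows that the weights (\ref{weights}) regularize it sufficiently even in a nonparametric setting. Our moment assumption is needed already for $f$ to be at a finite Kullback--Leibler divergence from some finite Gaussian mixture; see \cite{Nguyen}, where approximation with free weights is studied.

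The regularizing effect comes from a lemma of \cite{A1} (Lemma 3.1 in \cite{LKK}), which bounds the height of each term $v_i^ng_i$. Adding the terms loses a factor $k$. Theorem \ref{max} shows that the whole mixture satisfies the bound known for a single term. This is reminiscent of Shadrin's theorem \cite{Shadrin} that $L_2$ projections onto splines are bounded in $L_\infty$ independently of the knots. It has the form of Ugaheri's weak maximum principle for potentials of a fixed radial kernel \cite{Ugaheri}, but here every component has its own scale and the constant is sharp.

For components with different orientations, such a principle fails. The counterexample is a bush of thin tubes through a common point, a standard object in the study of the Kakeya maximal function \cite{Cordoba,Bourgain}. We use this failure to remove the influence of the pilot.

\subsection{Generalizations and limitations}
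The weights (\ref{weights}) are unchanged when the same linear change of variables is applied to the pilot and to the components. Hence the results for spherical components hold for covariance matrices proportional to any fixed matrix, and the results for diagonal components hold in any fixed basis. The proof of Theorem \ref{thm} also applies to a data-dependent number of components that tends to infinity and stays below an admissible deterministic sequence.

We give no rates of convergence. The construction for an arbitrary pilot uses very many components, especially in the plane, so it is no recommendation to use a poor pilot in practice. We do not know whether the condition $k_n=o(n/\ln n)$ for non-spherical components can be weakened.

\section{Consistency with a growing number of components}\label{sec:setting}
\subsection{Setting}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ with distribution $P$ and density $f$, and let $P_n$ be the empirical measure. Throughout,
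$$\|f\|_\infty<\infty,\qquad E|Y_1|^2<\infty,\qquad s:=\frac1{d+1}.$$
By H\"older's inequality, every density $\varphi$ satisfies
\begin{equation}\label{tail}
\int_{|y|>R}\varphi^{1-s}\leq c_d\Big(\int|y|^2\varphi\Big)^{1-s}R^{-ds}.
\end{equation}
In particular, $\int f^{1-s}<\infty$, and $\ell^*:=\int f\ln f$ is finite.

We consider three models. The covariance matrices are arbitrary in the {\it full} model, diagonal in the {\it diagonal} model, and of the form $\sigma_i^2I$ in the {\it spherical} model. For $d=1$ the models coincide. In each of them, $\Theta_k$ is the set of all $\theta$ with $k$ nondegenerate components. Repetitions are allowed, so we may regard $\Theta_k$ as a subset of $\Theta_{k+1}$. We write $g_{\mu,\sigma}$ for the density of $N(\mu,\sigma^2I)$, $Z$ for a standard normal vector, and $vg:=\sum_iv_ig_i$.

Fix $C<\infty$ and let $\Q:=\{q\in L_2:0\leq q\leq C\}$. We always assume that
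$$P(\f\in\Q\ \text{eventually})=1.$$
The letter $c$ denotes positive constants that may change from line to line and depend only on $d$, $f$ and $C$. Constants $c_d$ depend only on $d$.

The {\it fit} $p_\theta^q$ of $\theta$ to a pilot $q$ is the $L_2$ projection of $q$ onto the convex hull of $g_1,\ldots,g_k$. It is unique, even when its weights are not.

\begin{lemma}\label{kkt}
A mixture $p=vg$, $v\in S_k$, is the fit to $q$ if and only if there is a number $\lambda$ such that
\begin{equation}\label{lambda}
\langle p-q,g_i\rangle\geq\lambda\quad\text{for all $i$, with equality when $v_i>0$.}
\end{equation}
In that case $\lambda=\langle p-q,p\rangle$. If $q\in\Q$, then
\begin{equation}\label{basic}
\lambda\leq\|p\|^2,\qquad \lambda\leq\langle p,g_i\rangle\leq\|g_i\|_\infty\ \ \text{for all }i,\qquad \max_{i:v_i>0}\langle p,g_i\rangle\leq C+\lambda.
\end{equation}
\end{lemma}
\begin{proof}
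The projection is characterized by the inequalities $\langle p-q,g_i\rangle\geq\langle p-q,p\rangle$. The right side is the $v$-average of the left sides, which gives (\ref{lambda}). The bounds (\ref{basic}) follow from $0\leq q\leq C$ and $\int p=\int g_i=1$.
\end{proof}

We call $\lambda$ the {\it multiplier} of the fit. Distinct Gaussian densities are linearly independent \cite{YS}, and projections are continuous. Therefore, for a fixed $\theta$ with distinct components, the weights and the multiplier are continuous functions of $q\in L_2$.

\subsection{Consistency theorems}
Let
$$\ell_n(\theta):=\frac1n\sum_{t=1}^n\ln p_\theta^{\f}(Y_t).$$
Given integers $k_n$ and numbers $\epsilon_n\searrow0$, let $\hat\theta^n\in\Theta_{k_n}$ be any parameter with
\begin{equation}\label{mle}
\ell_n(\hat\theta^n)\geq\sup_{\theta\in\Theta_{k_n}}\ell_n(\theta)-\epsilon_n.
\end{equation}
The estimator $\p$ is the fit of $\hat\theta^n$ to $\f$. Under the assumptions of the next theorem, the supremum is eventually finite by Proposition \ref{uniform}.

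\begin{theorem}\label{thm}
Let $k_n\to\infty$. Then $\|\p-f\|_1\stackrel{a.s.}{\to}0$ in each of the following cases.
\begin{itemize}
\item[a)] The model is full, $d\geq2$ and $k_n=o(n/\ln n)$. No convergence of $\f$ is required.
\item[b)] The model is spherical, $k_n=o(n)$ and $\|\f-f\|\stackrel{a.s.}{\to}0$. In this case, $\p\stackrel{a.s.}{\to}f$ in $L_r$ for every $1\leq r<\infty$.
\item[c)] The model is diagonal, $k_n=o(n/\ln n)$ and $\|\f-f\|\stackrel{a.s.}{\to}0$. In this case, also $\|\p-f\|\stackrel{a.s.}{\to}0$.
\end{itemize}
\end{theorem}

The second theorem shows that the assumption on the pilot cannot be dropped in b) and c), and that the growth condition in b) is sharp.

\begin{theorem}\label{thm2}
Let the model be spherical or diagonal.
\begin{itemize}
\item[a)] For every $C$, there is a mixture $f$ of two spherical Gaussians such that
$$\inf\{\|p^q_\theta-f\|_1:\ q\in\Q,\ k\geq1,\ \theta\in\Theta_k\}>0.$$
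\item[b)] Let $f$ have bounded support, and let $q_n\in\Q$ converge to $q$ in $L_2$. If some fits to $q_n$ converge to $f$ in $L_1$, then $f-q$ is constant a.e.\ on $\{f>0\}$. The same is true in the full model if the fits also converge in $L_2$.
\item[c)] Let the model be spherical, and let $\f$ be continuous and converge to $f$ uniformly and in $L_2$, almost surely. If $k_n<n$ and $\limsup_nk_n/n>0$, then $\limsup_n\|\p-f\|_1>0$ almost surely.
\end{itemize}
\end{theorem}

A Gaussian kernel estimator with a fixed bandwidth belongs to $\Q$ with $C$ independent of $f$. Thus, by a), every fixed bandwidth fails for some two-component mixture on the line, whereas in the full model in the plane every fixed bandwidth works for all $f$. By b), the $L_1$ norm in Theorem \ref{thm} a) cannot be replaced by the $L_2$ norm.

The difference between the models originates in the following inequality.

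\begin{theorem}\label{max}
Let $g_1,\ldots,g_k$ be spherical Gaussian densities with arbitrary means and variances, and let $p=\sum_iv_ig_i$ with all $v_i>0$. Then
\begin{equation}\label{maxineq}
\|p\|_\infty\leq2^{d/2}\max_i\langle p,g_i\rangle.
\end{equation}
\end{theorem}

Equality holds for $k=1$. If $p$ is the least squares fit to $q$ with nonnegative coefficients of unrestricted sum, then $\langle p,g_i\rangle=\langle q,g_i\rangle$ whenever $v_i>0$, so $\|p\|_\infty\leq2^{d/2}\|q\|_\infty$. For weights in the simplex, (\ref{basic}) gives
\begin{equation}\label{height}
\|p^q_\theta\|_\infty\leq2^{d/2}(C+\lambda)\leq2^{d/2}C+(\pi\sigma_o^2)^{-d/2},\qquad\sigma_o:=\max_i\sigma_i.
\end{equation}
If $k<n$, the distance of some observation from all the means is at least half of the smallest distance between observations. The fit at that observation is exponentially small in $\sigma_o^{-2}$ as $\sigma_o\to0$. By (\ref{height}), the supremum in (\ref{mle}) is therefore finite in Theorem \ref{thm2} c) as well. For $k\geq n$ it is infinite, as one sees by centring equally narrow components at all observations.

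\subsection{About the proof}
As usual for sieves, we show that some fit has log-likelihood close to $\ell^*$, and that no fit far from $f$ does. The first step is the delicate one, since we cannot choose the weights of the approximating mixture.

\paragraph{Prescribing the weights.}
Let $b$ be the density of a standard normal variable placed on a uniformly random line through the origin. It behaves like $|y|^{1-d}$ near zero, so $b\notin L_2$ exactly when $d\geq2$. We approximate $f$ by an average of rescaled translates of $b$, and each translate by a bush of thin Gaussians. The inner products $\langle p,g_i\rangle$ are then very large, so the pilot is a small perturbation in (\ref{lambda}). The Gram matrix is badly conditioned, and we avoid inverting it. Instead, we fix the relative heights of the components and use Brouwer's theorem to adjust their lengths until (\ref{lambda}) holds exactly. This is done in Section \ref{sec:app}, which also treats a consistent pilot.

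\paragraph{Tall fits.}
The construction produces densities that are close to $f$ in $L_1$ and have a large $L_2$ norm. Section \ref{sec:bound} shows that spherical and diagonal fits cannot behave in this way. Section \ref{sec:uniform} shows, in all three models, that a sufficiently tall fit is concentrated on a small set. This loss of likelihood outweighs the entropy of the class of tall fits, so no lower bound on the variances is needed.

\paragraph{Too many components.}
With $\alpha n$ components, one can leave a region uncovered and put narrow components on the observations in it. The log-likelihood then exceeds $\ell^*$ by a constant. In Section \ref{sec:incons}, we use Theorem \ref{max} locally to show that spherical fits close to $f$ cannot do as well.

\section{Bounds that do not depend on $k$}\label{sec:bound}

\paragraph{The proof of Theorem \ref{max}.}
By translation, it suffices to bound $p(0)$. Put $H:=\max_j\langle p,g_j\rangle$, $x_i:=v_ig_i(0)$ and $A_{ij}:=\langle g_i,g_j\rangle/g_i(0)$. Then
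\begin{equation}\label{rows}
p(0)=\sum_ix_i,\qquad\sum_ix_iA_{ij}\leq H\quad\text{for all }j.
\end{equation}
For a pair $i,j$, let $\sigma_{ij}^2:=\sigma_i^2+\sigma_j^2$ and
$$\alpha:=\frac{\sigma_i^2}{\sigma_{ij}^2},\qquad\beta:=1-\alpha,\qquad\Delta:=\frac{|\mu_i|^2}{2\sigma_i^2}-\frac{|\mu_j|^2}{2\sigma_j^2},\qquad m_{ij}:=\frac{\mu_i\cdot\mu_j}{\sigma_{ij}^2}.$$
Since $\langle g_i,g_j\rangle=g_{0,\sigma_{ij}}(\mu_i-\mu_j)$, we have
$$A_{ij}=\alpha^{d/2}e^{\beta\Delta+m_{ij}},\qquad A_{ji}=\beta^{d/2}e^{-\alpha\Delta+m_{ij}}.$$
For every $\gamma>0$, the matrix $(\mu_i\cdot\mu_j/\sigma_{ij}^{2\gamma})$ is positive semidefinite, because
$$\sigma_{ij}^{-2\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty z^{\gamma-1}e^{-z\sigma_i^2}e^{-z\sigma_j^2}\,dz.$$

Let $d\geq2$. The inequality of arithmetic and geometric means with weights $\alpha,\beta$, together with $\alpha^\alpha\beta^\beta\geq1/2$, yields
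$$A_{ij}+A_{ji}\geq(\alpha^\alpha\beta^\beta)^{d/2-1}e^{m_{ij}}\geq2^{1-d/2}(1+m_{ij}).$$
Multiply by $x_ix_j$ and sum. By (\ref{rows}) and positive semidefiniteness, $2Hp(0)\geq2^{1-d/2}p(0)^2$, as required.

Let $d=1$. The same inequality of means yields
$$\sigma_iA_{ij}+\sigma_jA_{ji}=\sigma_{ij}\big(\alpha e^{\beta\Delta}+\beta e^{-\alpha\Delta}\big)e^{m_{ij}}\geq\sigma_{ij}(1+m_{ij})\geq\frac{\sigma_i+\sigma_j}{\sqrt2}+\frac{\mu_i\mu_j}{\sigma_{ij}}.$$
Multiplying by $x_ix_j/(\sigma_i\sigma_j)$ and summing, we get $2H\sum_jx_j/\sigma_j\geq\sqrt2\,p(0)\sum_jx_j/\sigma_j$. Thus $p(0)\leq\sqrt2H$. \rule{0.5em}{0.5em}

\medskip
For diagonal matrices, a bound in $L_3$ will suffice. Let $\mathcal M$ be the Hardy--Littlewood maximal operator. We use three standard facts \cite[Chapters I and III]{Stein}: $|\{\mathcal M\varphi>z\}|\leq c_d\|\varphi\|_1/z$, where $|D|$ is the Lebesgue measure of $D$; $\mathcal M$ is bounded on $L_r$ for $r>1$; and $\psi*\varphi\leq\|\psi\|_1\mathcal M\varphi$ for $\varphi\geq0$ and radially nonincreasing $\psi\geq0$. Taking $\psi(x)=(2\pi\sigma^2)^{-d/2}\exp[-(|x|-z\sigma)_+^2/(2\sigma^2)]$ gives
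\begin{equation}\label{HL}
\langle\varphi,g_{\mu,\sigma}\rangle\leq c_dz^d\mathcal M\varphi(y)\qquad\text{if }|y-\mu|\leq z\sigma,\ z\geq1.
\end{equation}
The next proof uses the duality between maximal inequalities and overlap bounds, as in \cite{CF}.

\begin{lemma}\label{L3}
Every diagonal fit $p$ to a pilot in $\Q$ satisfies $\|p\|_3^3\leq c_d(C+\|p\|^2)^2$.
\end{lemma}
\begin{proof}
Discard the components of weight zero. By (\ref{basic}), $\langle p,g_i\rangle\leq H:=C+\|p\|^2$ for all $i$. Let $R_i$ be the box centred at $\mu_i$ that extends one standard deviation of $g_i$ in each coordinate direction. Take $\varphi\geq0$ with $\|\varphi\|_{3/2}=1$. Applying the one-dimensional case of (\ref{HL}) in each coordinate, we get $\langle\varphi,g_i\rangle\leq c_d\mathcal M_1\cdots\mathcal M_d\varphi$ on $R_i$, where $\mathcal M_j$ acts on the $j$-th variable.

For $z>0$, let $J:=\{i:\langle\varphi,g_i\rangle>z\}$, $D:=\bigcup_{i\in J}R_i$, $p_J:=\sum_{i\in J}v_ig_i$ and $V(z):=\sum_{i\in J}v_i$. The $L_{3/2}$ bound for the maximal operators gives $|D|\leq c_dz^{-3/2}$. Moreover,
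$$V(z)\leq c_d\int_Dp_J\leq c_d|D|^{1/2}\|p_J\|\leq c_d\big(|D|\,H\,V(z)\big)^{1/2}.$$
Hence $V(z)\leq\min(1,c_dHz^{-3/2})$, and $\langle p,\varphi\rangle=\int_0^\infty V(z)dz\leq c_dH^{2/3}$. The claim follows by duality.
\end{proof}

\begin{proposition}\label{rigid}
Let $p_n$ be diagonal fits to pilots in $\Q$, and let $\|p_n-f\|_1\to0$. Then $\|p_n-f\|\to0$ and
\begin{equation}\label{obstruction}
\|f\|_3^3\leq c_d(C+\|f\|^2)^2.
\end{equation}
If the fits are spherical, then also $\sup_n\|p_n\|_\infty<\infty$.
\end{proposition}
\begin{proof}
On the set $\{p_n>2\|f\|_\infty\}$, we have $p_n\leq2|p_n-f|$. By the Cauchy--Schwarz inequality on this set and Lemma \ref{L3},
$$\|p_n\|^2\leq2\|f\|_\infty+\|p_n\|_3^{3/2}\big(2\|p_n-f\|_1\big)^{1/2}\leq2\|f\|_\infty+o(1)(C+\|p_n\|^2).$$
Thus $p_n$ is bounded in $L_2$, and therefore in $L_3$. Interpolation between $L_1$ and $L_3$ gives $\|p_n-f\|\to0$, and Fatou's lemma gives (\ref{obstruction}). The last claim follows from (\ref{height}), since the multiplier is at most $\|p_n\|^2$.
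\end{proof}

\section{Approximation of $f$ for a given pilot}\label{sec:app}
\subsection{An arbitrary pilot}
In this subsection, $d\geq2$. For a unit vector $u$, a length $a\geq1$ and a thickness $0<\delta\leq1/2$, define
$$T_{u,a}(y):=(2\pi)^{-d/2}\delta^{1-d}\exp\Big[-\frac{(y\cdot u)^2}{2a^2}-\frac{|y|^2-(y\cdot u)^2}{2\delta^2}\Big].$$
The function $T_{u,a}/a$ is a Gaussian density, and $T_{u,a}(y)$ is nondecreasing in $a$. Partition the unit sphere into finitely many cells of positive measure and angular diameter at most $\delta^2$. Choose a point $u$ in each cell, and let $\omega_u$ be the normalized surface measure of that cell. Put
$$b_{\delta,a}:=\sum_u\omega_uT_{u,a},\qquad b(y):=\frac{2\phi(|y|)}{\varsigma_d|y|^{d-1}},$$
where $\phi$ is the standard normal density on $\R$ and $\varsigma_d$ is the area of the sphere. Then $\int b_{\delta,a}=a$, $\int b=1$ and $b(y)\geq c_de^{-|y|^2}$.

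\begin{lemma}\label{bush}
There are numbers $E_\delta\to\infty$ such that, for every fixed $a\geq1$, as $\delta\to0$:
\begin{itemize}
\item[i)] $\langle b_{\delta,a},T_{u,a}\rangle=(1+o(1))E_\delta$ uniformly in $u$;
\item[ii)] $\sup_{|y|\geq r}b_{\delta,a}(y)=O(1)$ for every $r>0$;
\item[iii)] $b_{\delta,1}(y)\geq c_de^{-|y|^2}$ and $\liminf_{\delta\to0}b_{\delta,1}(y)\geq b(y)$ for every $y\neq0$.
\end{itemize}
\end{lemma}
It is essential that $E_\delta$ does not depend on $a$.

\medskip
\begin{proof}
i) Let $\psi$ be the angle between $u$ and $u'$. The sum of the two covariance matrices has the eigenvalues $a^2+\delta^2\pm(a^2-\delta^2)\cos\psi$, and $2\delta^2$ with multiplicity $d-2$. Therefore
$$\langle T_{u,a},T_{u',a}\rangle=c_d\,\delta^{2-d}\Big[\frac{4\delta^2}{a^2}+\Big(1-\frac{\delta^2}{a^2}\Big)^2\sin^2\psi\Big]^{-1/2}.$$
The square root of the bracket is $1$-Lipschitz in $\psi$ and at least $2\delta/a$. It thus varies by a factor $1+O(\delta)$ as $u'$ runs through a cell, and we may replace the sum over $u'$ by the average over the sphere. For $d=2$, the average of $[\,\cdots]^{-1/2}$ is asymptotic to $(2/\pi)\ln(1/\delta)$. For $d\geq3$, it converges to the finite average of $1/\sin\psi$. So $E_\delta$ is a constant multiple of $\ln(1/\delta)$ or of $\delta^{2-d}$, respectively.

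ii) The function $b_{\delta,a}$ decreases along rays, so let $|y|=r$. For $j\geq1$, the points $u$ with $\sin\angle(u,y)\leq j\delta$ have total weight at most $c_d(j\delta)^{d-1}$. Hence $b_{\delta,a}(y)\leq c_d\sum_{j\geq1}j^{d-1}e^{-r^2(j-1)^2/2}$.

iii) The points $u$ with $\angle(u,y)\leq\delta$ have total weight at least $c_d\delta^{d-1}$, and for them $T_{u,1}(y)\geq(2\pi)^{-d/2}\delta^{1-d}e^{-|y|^2}$. This proves the first claim. Near each of the poles $\pm y/|y|$, write the component of $u$ orthogonal to $y$ as $\delta z$. For $|z|\leq K$, the normalized surface measure is $(1+o(1))\delta^{d-1}dz/\varsigma_d$, the cells have diameter at most $\delta$ in $z$, and
$$T_{u,1}(y)=(1+o(1))\,\delta^{1-d}\phi(|y|)(2\pi)^{-(d-1)/2}e^{-|y|^2|z|^2/2}.$$
These terms form a Riemann sum. Letting $\delta\to0$ and then $K\to\infty$, we obtain $b(y)/2$ from each pole.
\end{proof}

\begin{proposition}\label{flex}
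Consider the full model with $d\geq2$, and let $0<\epsilon<1$. There exist $k$ and a finite Gaussian mixture $p_\epsilon$ with $\int f\ln p_\epsilon>\ell^*-\epsilon$ such that, for every $q\in\Q$, some $\theta\in\Theta_k$ satisfies
$$p_\theta^q(y)\geq(1-\epsilon)p_\epsilon(y)\quad\text{for all }y\in\R^d.$$
\end{proposition}
\begin{proof}
\textbf{The choice of the scale and the centres.} For $h\leq1$, let $b^h:=h^{-d}b(\cdot/h)$, and let $f_h$ be obtained by averaging $f$ over the cubes of a grid of side $h$. Then $f*b^h\geq c_df_h$. The second moments of $f_h$ are bounded, so by (\ref{tail}),
$$\int f\,(f*b^h)^{-s}\leq c\int f_h^{1-s}\leq c.$$
Since also $f*b^h\leq\|f\|_\infty$, the variables $\ln(f*b^h)(Y_1)$ are uniformly integrable. As $h\to0$, they converge in probability to $\ln f(Y_1)$, because $f*b^h\to f$ in $L_1$. Fix $h$ with $\int f\ln(f*b^h)>\ell^*-\epsilon$. After a dilation of the space, which changes the value of $C$, we may assume that $h=1$.

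Draw $x_1,x_2,\ldots$ independently from $f$. By the strong law of large numbers (SLLN) and Fubini's theorem, there is a realization with distinct points and bounded averages $M^{-1}\sum_{m\leq M}|x_m|^2$ for which $M^{-1}\sum_{m\leq M}b(y-x_m)\to f*b(y)$ for a.e.\ $y$. By Jensen's inequality, the logarithms of these functions are bounded below by a fixed multiple of $-(1+|y|^2)$. Apply Fatou's lemma as $M\to\infty$, and then, using Lemma \ref{bush} iii), as $\delta\to0$. We obtain an $M$ such that, for all small $\delta$, the mixture
$$p_\epsilon:=\frac1M\sum_{m=1}^Mb_{\delta,1}(\cdot-x_m)$$
satisfies $\int f\ln p_\epsilon>\ell^*-\epsilon$.

\textbf{The choice of the lengths.} Index the $k$ components of $p_\epsilon$ by $i=(m,u)$, and put $\omega_i:=\omega_u/M$ and $L:=3M$. For $a=(a_i)\in[1,L]^k$, let
$$T_i^a:=T_{u,a_i}(\cdot-x_m),\qquad F_a:=\sum_i\omega_iT_i^a,\qquad N_a:=\int F_a=\sum_i\omega_ia_i\leq L.$$
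By monotonicity in the lengths, $F_a\geq p_\epsilon$. We claim that as $\delta\to0$, uniformly in $a$ and $i$,
\begin{equation}\label{energy}
(1-o(1))\frac{E_\delta}M\leq\langle F_a,T_i^a\rangle\leq(1+o(1))E_\delta,\qquad\|F_a\|^2\leq(1+o(1))\frac{E_\delta}M.
\end{equation}
For the first bound, keep only the bush containing $i$, reduce all lengths to $1$, and use Lemma \ref{bush} i). For the second, increase all lengths to $L$ and move all centres to the origin, which can only increase the inner product of two Gaussians. For the third, increase all lengths to $L$. Each of the $M$ diagonal terms is then $M^{-2}\|b_{\delta,L}\|^2=(1+o(1))M^{-2}E_\delta$. The cross terms are $O(1)$, since each bush has integral $L$ and, by Lemma \ref{bush} ii), the minimum of two bushes with different centres is bounded.

Set $\Lambda:=(1-\epsilon/2)E_\delta/M$. Given $q\in\Q$, define a continuous map $\Phi$ on $[1,L]^k$ by
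$$\Phi_i(a):=\Lambda^{-1}\langle F_a-N_aq,T_i^a\rangle.$$
We have $0\leq\langle N_aq,T_i^a\rangle\leq CL^2=o(E_\delta)$. By (\ref{energy}), we can fix $\delta$, independently of $q$, so small that $\Phi$ maps $[1,L]^k$ into itself and $\|F_a\|^2\leq\Lambda/(1-\epsilon)$ for all $a$. By Brouwer's theorem, $\Phi$ has a fixed point $a$.

Let $\theta$ consist of the Gaussian densities $g_i:=T_i^a/a_i$. Then $p:=F_a/N_a$ is a convex combination of the $g_i$, and the equation $\Phi(a)=a$ reads
$$\langle p-q,g_i\rangle=\Lambda/N_a\quad\text{for every }i.$$
By Lemma \ref{kkt}, $p=p_\theta^q$. Finally,
$$N_a\Lambda=\sum_i\omega_i\langle F_a-N_aq,T_i^a\rangle\leq\|F_a\|^2\leq\frac\Lambda{1-\epsilon},$$
so that $p\geq(1-\epsilon)F_a\geq(1-\epsilon)p_\epsilon$.
\end{proof}

\subsection{A consistent pilot}
Now let $d\geq1$. A fit that is close to $f$ in $L_2$ may still have a very small likelihood, so we must make sure that a wide component receives positive weight. Let $B$ be the closed ball of radius $R$ about the origin, $g_0:=g_{0,R}$, and
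$$\mathcal K:=\Big\{ag_0+\varphi:\ a\geq0,\ 0\leq\varphi\in L_2,\ \varphi=0\text{ outside }B,\ a+\int\varphi=1\Big\}.$$
Let $\mathcal K_0$ be the subset on which $a=0$. Both sets are closed and convex. Let $\theta^m$ consist of the densities $g_{\mu,1/m}$, where $\mu$ runs through a finite $m^{-d-2}$-net in $B$.

\begin{lemma}\label{grid}
As $m\to\infty$, the fits of $\theta^m$ to $f$ converge in $L_2$ to the projection of $f$ onto $\mathcal K_0$. If $g_0$ is added to $\theta^m$, they converge to the projection $ag_0+\varphi$ of $f$ onto $\mathcal K$, and the weight of $g_0$ converges to $a$.
\end{lemma}
\begin{proof}
We have $\varphi*g_{0,1/m}\to\varphi$ and $\|g_{\mu,1/m}-g_{\mu',1/m}\|\leq c_dm^{1+d/2}|\mu-\mu'|$. So every element of the limit set is an $L_2$ limit of admissible mixtures, and the upper limit of the distances from $f$ to the fits is at most the distance from $f$ to that set. The mass of the narrow components outside any neighbourhood of $B$ tends to zero. Hence every weak limit point of the fits lies in the limit set, and it must be the projection. Convergence of the distances turns weak convergence into norm convergence. The weight of $g_0$ is identified by the values outside $B$.
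\end{proof}

\begin{proposition}\label{approx}
For every $\epsilon>0$, there is a spherical $\theta$ with distinct components such that $\int f\ln p_\theta^f>\ell^*-\epsilon$.
\end{proposition}
\begin{proof}
Choose $R$ with $\tau:=P(B^c)>0$. Let $p=ag_0+\varphi$ be the projection of $f$ onto $\mathcal K$ and $\lambda:=\langle p-f,p\rangle$. As in Lemma \ref{kkt}, $\langle p-f,g_0\rangle\geq\lambda$, with equality if $a>0$, and $p-f\geq\lambda$ a.e.\ on $B$, with equality where $\varphi>0$. Thus $p=\max(f+\lambda,ag_0)$ on $B$, and
\begin{equation}\label{pupper}
p\leq(f+\lambda_+)I_B+ag_0.
\end{equation}
The number $\gamma:=\int_Bg_0<1$ depends only on $d$. By (\ref{pupper}), $\lambda\leq\gamma\lambda_++a\|g_0\|^2$, so $\lambda_+\leq caR^{-d}$. Integrating (\ref{pupper}) gives $\tau\leq\lambda_+|B|+a\leq ca$. In particular, $a>0$, and therefore
$$\lambda=\langle p-f,g_0\rangle\geq\gamma\lambda-\tau\|g_0\|_\infty,\qquad\text{so that}\qquad\lambda\geq-c\tau R^{-d}.$$
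On $B$, we now have $f-p\leq c\tau R^{-d}$ and $p\geq\tau R^{-d}/c$. Hence $f\ln(f/p)\leq(f/p)(f-p)\leq c\tau R^{-d}$ there. Outside $B$, $p=ag_0$. Altogether,
$$\int f\ln\frac fp\leq c\tau+\tau\ln\frac{cR^d}\tau+\frac1{2R^2}\int_{B^c}|y|^2f.$$
Let $R$ increase to the essential supremum of $|Y_1|$. Then $\tau\to0$ and $R^2\leq E|Y_1|^2/\tau$, so the right side tends to zero. Fix $R$ for which it is less than $\epsilon$. The fits in Lemma \ref{grid} converge to $p$ and eventually exceed $ag_0/2$. Fatou's lemma completes the proof.
\end{proof}

\section{Uniform upper bound for the criterion function}\label{sec:uniform}
For a function $p\geq0$, put $\rho(p):=\int f^{1-s}p^s$. This functional is monotone and subadditive, and by H\"older's inequality,
\begin{equation}\label{holder}
\rho(pI_D)\leq P(D)^{1-s}\Big(\int_Dp\Big)^s.
\end{equation}
If $p$ is a density, Jensen's inequality and the Cauchy--Schwarz inequality give
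\begin{equation}\label{rhoL1}
\rho(p)\leq\Big(\int\sqrt{fp}\Big)^{2s}\leq\Big(1-\frac14\|p-f\|_1^2\Big)^s\leq1-\frac s4\|p-f\|_1^2.
\end{equation}
Let $\kappa:=1$ in the spherical model and $\kappa:=k$ in the other two.

\begin{lemma}\label{tall}
If $\theta\in\Theta_k$, $q\in\Q$ and $p=p_\theta^q$, then $\rho(p)\leq c\,(\kappa^2/\|p\|_\infty)^{s^2}$.
\end{lemma}
\begin{proof}
We have $\|p\|_\infty\leq2^{d/2}\kappa(C+\lambda)$. In the spherical model this is (\ref{height}). In the other models, it follows from (\ref{basic}) and $v_i\|g_i\|_\infty=2^{d/2}v_i\|g_i\|^2\leq2^{d/2}\langle p,g_i\rangle$. If $\lambda\leq\kappa$, the claim follows from $\rho(p)\leq1$.

Otherwise, let $z:=(\lambda/\kappa)^s>1$, and let $D$ be the union of the ellipsoids $\{(y-\mu_i)^T\Sigma_i^{-1}(y-\mu_i)\leq z^2\}$, where $\Sigma_i$ is the covariance matrix of $g_i$. By (\ref{basic}), each ellipsoid has volume $c_dz^d/\|g_i\|_\infty\leq c_dz^d/\lambda$. In the spherical model, (\ref{basic}) and (\ref{HL}) show that $\lambda\leq c_dz^d\mathcal Mp$ on $D$, so even the union has volume at most $c_dz^d/\lambda$. In all cases, $|D|\leq c_d\kappa z^d/\lambda=c_d/z$. Moreover, $\int_{D^c}p\leq P(|Z|>z)\leq d/z^2$. By (\ref{holder}), $\rho(p)\leq cz^{-s}=c(\kappa/\lambda)^{s^2}$. It remains to use $\|p\|_\infty\leq c\kappa\lambda$.
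\end{proof}

\begin{lemma}\label{brackets}
Let $A\geq\max(2,\kappa)$. There is a set $\mathcal F(k,A)$ of at most $A^{ck}$ functions with the following property: for every mixture density $p$ of $k$ components from the model with $\|p\|_\infty\leq A$, some $\bar p\in\mathcal F(k,A)$ satisfies
$$p\leq\bar p,\qquad\rho(\bar p)\leq\rho(p)+cA^{-s}.$$
\end{lemma}
\begin{proof}
Let $B$ be the ball of radius $A^2$ about the origin, and put $\bar p=A$ outside $B$. By (\ref{tail}), this contributes at most $cA^{-s}$ to $\rho(\bar p)$. By (\ref{holder}), it suffices to achieve $\bar p\geq p$ on $B$ and $\int_B(\bar p-p)\leq c/A$. Every term $v_ig_i$ has height at most $A$.

\textbf{Spherical components.} The terms with $\sigma_i>A^3$ or $|\mu_i|>2A^3$ add up to at most $cA^{-3d}$ on $B$. Replace them by this constant, whose integral over $B$ is at most $c/A$. Widen each term with $\sigma_i<\sigma_-:=(kA^2)^{-1/d}$ to the width $\sigma_-$, keeping its height. This adds mass at most $ckA\sigma_-^d=c/A$.

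Put $\epsilon:=1/A$. For each resulting pair $(\mu,\sigma)$, take $\sigma'=\sigma_-(1+\epsilon)^j$, $j\in\mathbb N$, with $1+\epsilon\leq\sigma'/\sigma\leq(1+\epsilon)^2$, and a point $\mu'\in\epsilon\sigma'\mathbb Z^d$ nearest to $\mu$. Then
$$\frac{g_{\mu,\sigma}}{g_{\mu',\sigma'}}\leq\Big(\frac{\sigma'}\sigma\Big)^d\exp\Big[\frac{|\mu-\mu'|^2}{2(\sigma'^2-\sigma^2)}\Big]\leq1+c\epsilon.$$
Replace $g_{\mu,\sigma}$ by $(1+c\epsilon)g_{\mu',\sigma'}$ and round the coefficients up to multiples of $1/(kA)$. This again adds mass at most $c/A$. The number of possible pairs $(\mu',\sigma')$ is $N\leq\sum_{\sigma'}(cA^4/\sigma')^d\leq kA^c$. The result is determined by a multiset of at most $k$ pairs and by $k$ nonnegative integers with sum at most $N':=\lceil ckA\rceil$. Since $\binom mk\leq(em/k)^k$, there are at most $\binom{N+k}k\binom{N'+k}k\leq A^{ck}$ possibilities.

\textbf{General components.} Now $k\leq A$, so it suffices to dominate each term on $B$ by one of $A^c$ functions, adding mass at most $c(v_i/A+A^{-2})$ on $B$. Let $\zeta:=A^{-2d-1}$, and replace $\Sigma_i$ by $\Sigma_i+\zeta^4I$, keeping the height. If all eigenvalues of $\Sigma_i$ are at least $\zeta^2$, the mass grows by a factor of at most $(1+\zeta^2)^{d/2}$. If not, the new term has integral at most $cA\zeta A^{2(d-1)}=cA^{-2}$ over $B$.

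If the new term is at most $A^{-2d-2}$ on $B$, replace it by this constant. Otherwise it is $e^Q$, where $Q\leq\ln A$ is a concave quadratic polynomial whose Hessian has norm at most $\zeta^{-4}$, and $Q(y_0)\geq-(2d+2)\ln A$ for some $y_0\in B$. Then $|\nabla Q(y_0)|^2\leq2\zeta^{-4}(2d+3)\ln A$, so all coefficients of $Q$ are bounded by $A^c$. Rounding them and increasing the constant term, we obtain one of $A^c$ polynomials $\bar Q$ with $Q\leq\bar Q\leq Q+1/A$ on $B$. Replace $e^Q$ by $e^{\bar Q}$.
\end{proof}

We now combine the lemmas by the classical argument with upper brackets and Markov's inequality (cf.\ \cite{WS}), applied to all heights at once.

\begin{proposition}\label{uniform}
Let $k_n=o(n)$ in the spherical model and $k_n=o(n/\ln n)$ in the other two. Then, almost surely,
$$\limsup_n\sup_{\theta\in\Theta_{k_n}}\Big(\ell_n(\theta)+\frac14\big\|p_\theta^{\f}-f\big\|_1^2\Big)\leq\ell^*.$$
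\end{proposition}
\begin{proof}
Let $A_n:=n/k_n$ in the spherical model and $A_n:=n^4$ otherwise. Then $A_n\to\infty$, $k_n\ln A_n=o(n)$, and $\kappa^2\leq A_n^{1/2}$ for large $n$. With $c$ from Lemma \ref{brackets}, put $\eta_n:=(ck_n\ln A_n+3\ln n)/n\to0$. Since $E(\bar p/f)^s(Y_1)=\rho(\bar p)$, the inequality
\begin{equation}\label{markov}
s\int\ln(\bar p/f)\,dP_n\leq\ln\rho(\bar p)+j\eta_n
\end{equation}
fails for a given $\bar p$ with probability at most $e^{-nj\eta_n}$. So it fails for some $j\geq1$ and some $\bar p\in\mathcal F(k_n,A_n^j)$ with probability at most $\sum_jn^{-3j}$. By the Borel--Cantelli lemma, almost surely all these inequalities hold for large $n$.

Let $p=p_\theta^{\f}$, and let $j\geq1$ be the smallest integer with $\|p\|_\infty\leq A_n^j$. Apply (\ref{markov}) to the corresponding $\bar p\in\mathcal F(k_n,A_n^j)$. If $j=1$, then $\ln x\leq x-1$ gives
\begin{equation}\label{final}
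s\int\ln(p/f)\,dP_n\leq\rho(p)-1+cA_n^{-s}+\eta_n.
\end{equation}
If $j\geq2$, then $\kappa^2/\|p\|_\infty\leq A_n^{3/2-j}\leq A_n^{-j/4}$, so $\rho(\bar p)\leq cA_n^{-js^2/4}$ by Lemmas \ref{tall} and \ref{brackets}. The right side of (\ref{markov}) is then less than $-1$ for large $n$, uniformly in $j\geq2$, and (\ref{final}) holds again. The claim follows from (\ref{final}), (\ref{rhoL1}) and $\int\ln f\,dP_n\stackrel{a.s.}{\to}\ell^*$.
\end{proof}

\paragraph{The proof of Theorem \ref{thm}.}
Fix $0<\epsilon<1$. In case a), take $p_\epsilon$ from Proposition \ref{flex}. For large $n$, some $\theta\in\Theta_{k_n}$ satisfies $p_\theta^{\f}\geq(1-\epsilon)p_\epsilon$. In cases b) and c), the same is true with $\theta$ from Proposition \ref{approx} and $p_\epsilon:=p_\theta^f$, because the weights are continuous in the pilot. In all cases $p_\epsilon$ is nonrandom, so by the SLLN,
$$\liminf_n\ell_n(\hat\theta^n)\geq\ell^*-\epsilon+\ln(1-\epsilon)\quad\text{a.s.}$$
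Let $\epsilon\to0$ along a sequence. Proposition \ref{uniform} now gives $\|\p-f\|_1\stackrel{a.s.}{\to}0$. The stronger convergences in b) and c) follow from Proposition \ref{rigid}. \rule{0.5em}{0.5em}

\section{Inconsistency with a wrong pilot or too many components}\label{sec:incons}
We first describe what very narrow components do to a fit.

\begin{lemma}\label{needles}
Let $q\in\Q$ be continuous, and let $p$ be the fit to $q$ of a spherical $\theta$ with distinct components, with multiplier $\lambda$. Let $p_\sigma$ be the fit after the components $\gamma_j:=g_{y_j,\sigma}$ are added at finitely many distinct points $y_j$. Then
$$\liminf_{\sigma\to0}p_\sigma(y)\geq p(y)\ \text{ for all }y,\qquad\liminf_{\sigma\to0}p_\sigma(y_j)\geq q(y_j)+\lambda\ \text{ for all }j.$$
\end{lemma}
\begin{proof}
By (\ref{height}), $\|p_\sigma\|_\infty$ is bounded. Hence the new components have weights $O(\sigma^d)$, and their contribution tends to zero in $L_2$. Since $\|p_\sigma-q\|\leq\|p-q\|$, the weights of the old components converge to their weights in $p$. This proves the first claim, and shows that the multiplier $\lambda_\sigma$ of $p_\sigma$ tends to $\lambda$. By (\ref{lambda}),
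$$\lambda_\sigma+\langle q,\gamma_j\rangle\leq\langle p_\sigma,\gamma_j\rangle\leq p_\sigma(y_j)+o(1).$$
The last step uses $\|\gamma_j\|^2\leq\gamma_j(y_j)$, $\langle\gamma_i,\gamma_j\rangle\to0$ for $i\neq j$, and the continuity of the old components. Finally, $\langle q,\gamma_j\rangle\to q(y_j)$.
\end{proof}

\begin{proposition}\label{nogain}
Let $\f$ be as in Theorem \ref{thm2} c). Almost surely, the following holds. If $p_n$ are fits to $\f$ with at most $n$ spherical components, and $\|p_n-f\|_1\to0$ along a subsequence, then $\limsup_n\int\ln p_n\,dP_n\leq\ell^*$ along this subsequence.
\end{proposition}
\begin{proof}
We start with a property of the sample. A fixed ball meets at most $Kn$ cubes of the grid of side $n^{-1/d}$, for some $K\geq1$. For $0<\epsilon<1$, these cubes form at most $(eK/\epsilon)^{\epsilon n}$ unions of at most $\epsilon n$ cubes. By Hoeffding's inequality and the Borel--Cantelli lemma, eventually each of the unions has $P_n$-measure at most $\epsilon\|f\|_\infty+\sqrt{\epsilon\ln(eK/\epsilon)}$. Consequently, almost surely,
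\begin{equation}\label{cubes}
P_n(U_n)\to0\quad\text{for all uniformly bounded unions $U_n$ of $o(n)$ grid cubes.}
\end{equation}
Fix a realization for which (\ref{cubes}) holds, the pilots converge, and the SLLN holds for the countably many functions used at the end of the proof. All limits are taken along the subsequence. By Proposition \ref{rigid}, $\|p_n\|_\infty\leq A$ for some $A\geq1$, and the multipliers $\lambda_n=\langle p_n-\f,p_n\rangle$ tend to zero. The density $f$ is continuous, being a uniform limit of the pilots.

\textbf{Separation of the scales.} Let $W(\eta):=\sum_{i:\,n\sigma_i^d<\eta}\sigma_i^d$. Each component contributes $1/n$ to $\int_0^\infty W(\eta)\eta^{-2}d\eta$, so this integral is at most $1$. With $e_n:=\|p_n-f\|_1+1/n$, there is therefore an $\eta_n\in[\sqrt{e_n},1]$ such that $W(\eta_n)\leq2\eta_n/\ln(1/e_n)$. Put $r:=(\eta_n/n)^{1/d}\leq n^{-1/d}$. Call a component narrow if $\sigma_i<r$, and let $p'$ be the sum of the other terms of $p_n$. Since $v_i\leq(2\pi)^{d/2}A\sigma_i^d$,
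\begin{equation}\label{gap}
\|p'-f\|_1\leq e_n+(2\pi)^{d/2}AW(\eta_n)=o(nr^d).
\end{equation}
The function $p'$ is the convolution of $g_{0,r}$ with a positive measure, and $|\nabla g_{0,r}|\leq(c_d/r)\,g_{0,r}*g_{0,r}$. Hence $|\nabla p'|\leq(c_d/r)\,p'*g_{0,r}\leq c_dA/r$.

Fix a rational $\xi>0$, an integer $R$, and $T\geq2\sqrt d$ such that $\|f\|_\infty P(|Z|>T/2)\leq\xi/2$ and $3^{d/2}e^{-T^2/16}A\leq\xi$. Let
$$D:=\{y:|y|\leq R+1,\ |p'(y)-f(y)|>\xi\},$$
and let $D^+$ be its $Tr$-neighbourhood. For large $n$, each point of $D$ is the centre of a ball of radius proportional to $r$ on which $|p'-f|>\xi/2$. By (\ref{gap}), a maximal $r$-separated subset of $D$ has $o(n)$ points. Thus $D^+$ meets $o(n)$ grid cubes, and $P_n(D^+)\to0$ by (\ref{cubes}).

\textbf{The narrow components.} Let $|y|\leq R$ and $y\notin D^+$. For large $n$, $|p'-f|\leq\xi$ within distance $Tr$ of $y$. Let $p''$ be the sum of the narrow terms with $v_i>0$ and $|\mu_i-y|\leq Tr/2$. For each of them, (\ref{lambda}) gives
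$$\langle p'',g_i\rangle\leq\langle p_n-p',g_i\rangle=\lambda_n+\langle\f-p',g_i\rangle\leq\lambda_n+\|\f-f\|_\infty+\frac{3\xi}2\leq2\xi$$
for large $n$, uniformly in $y$. By Theorem \ref{max}, $p''(y)\leq2^{d/2+1}\xi$. A narrow component with $|\mu_i-y|>Tr/2\geq\sqrt d\,r$ satisfies
$$g_i(y)\leq g_{\mu_i,r}(y)\leq3^{d/2}e^{-T^2/16}\,(g_i*g_{0,\sqrt2r})(y).$$
Since $p_n*g_{0,\sqrt2r}\leq A$, these components contribute at most $\xi$ in total. We conclude that $p_n(y)\leq f(y)+c_d\xi$. Using $p_n\leq A$ at all other points, $P_n(D^+)\to0$ and the SLLN, we get
$$\limsup_n\int\ln p_n\,dP_n\leq\int_{|y|\leq R}f\ln(f+c_d\xi)+P(|Y_1|>R)\ln A.$$
Let $\xi\to0$ and then $R\to\infty$.
\end{proof}

\paragraph{The proof of Theorem \ref{thm2}.}
a) Take $f=(1-\sigma^{d/2})g_{0,1}+\sigma^{d/2}g_{0,\sigma}$. As $\sigma\to0$, the norm $\|f\|$ stays bounded, whereas $\|f\|_3^3\geq c_d\sigma^{-d/2}$. For small $\sigma$, (\ref{obstruction}) fails. By Proposition \ref{rigid}, $f$ is then not an $L_1$ limit of fits.

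b) Let $p_n=\sum_iv_ig_i$ be the fits. They converge to $f$ in $L_2$, by Proposition \ref{rigid} or by assumption, so their multipliers $\lambda_n$ converge to $\lambda:=\langle f-q,f\rangle$. Let $f$ vanish outside the ball of radius $R$. A Gaussian with standard deviation at least $\eta$ in some direction puts mass at least $P(|Z_1|>R/\eta)>0$ outside this ball. Hence, for every $\eta>0$, the total weight of such components tends to zero.

Take a bounded Lipschitz function $\psi$ and put $r_n:=\sum_iv_i\psi(\mu_i)g_i$. By the preceding remark, $\|r_n-\psi p_n\|_1\to0$. Since $|r_n|\leq\|\psi\|_\infty p_n$, it follows that $r_n\to\psi f$ both in $L_1$ and in $L_2$. By (\ref{lambda}), $\langle p_n-q_n,r_n\rangle=\lambda_n\int r_n$. In the limit, $\int\psi f\,(f-q-\lambda)=0$ for all $\psi$, so $f-q=\lambda$ a.e.\ on $\{f>0\}$.

c) Restrict $n$ to a subsequence on which $k_n\geq\alpha n$, where $\alpha>0$. Choose a ball $B$ about the origin with $0<P(B^c)<\alpha/2$. The projection of $f$ onto $\mathcal K_0$ is $(f+\lambda)I_B$, where $\lambda:=P(B^c)/|B|>0$. By Lemma \ref{grid}, we can fix $m$ such that the fit $p$ of $\theta^m$ to $f$ has multiplier greater than $\lambda/2$, and the set $G:=\{p\leq f+\lambda/2\}$ satisfies $P(G)<\alpha/2$.

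Almost surely, the observations are distinct, and for large $n$ fewer than $\alpha n/2$ of them lie in $G$. Add to $\theta^m$ a component $g_{Y_t,\sigma}$ for each of these. For large $n$, this gives at most $k_n$ components. The fits of $\theta^m$ to $\f$ converge uniformly to $p$, and their multipliers converge as well. By Lemma \ref{needles}, for every large $n$ we can choose $\sigma$ so that the enlarged fit exceeds $f(Y_t)+\lambda/4$ at every observation $Y_t$. Therefore, almost surely,
$$\liminf_n\ell_n(\hat\theta^n)\geq\int f\ln(f+\lambda/4)>\ell^*.$$
By Proposition \ref{nogain}, $\|\p-f\|_1$ stays bounded away from zero along the subsequence. \rule{0.5em}{0.5em}

\begin{thebibliography}{99}
\bibitem{Ash} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. {\it J. ACM} 67, 2020.
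\bibitem{Bourgain} J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. {\it Geom. Funct. Anal.} 1, 147--187, 1991.
\bibitem{Cordoba} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. {\it Amer. J. Math.} 99, 1--22, 1977.
\bibitem{CF} A. C\'ordoba and R. Fefferman. A geometric proof of the strong maximal theorem. {\it Ann. of Math.} 102, 95--100, 1975.
\bibitem{GH} S. Geman and C.-R. Hwang. Nonparametric maximum likelihood estimation by the method of sieves. {\it Ann. Statist.} 10, 401--414, 1982.
\bibitem{GW} C. Genovese and L. Wasserman. Rates of convergence for the Gaussian mixture sieve. {\it Ann. Statist.} 28, 1105--1127, 2000.
\bibitem{GV} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263, 2001.
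\bibitem{A1} R. Kangro, K. Kuljus and J. Lember. Pseudo-likelihood approach for parameter estimation in univariate normal mixture models. {\it Statist. Papers}, 2025.
\bibitem{LKK} J. Lember, R. Kangro and K. Kuljus. Strong consistency of pseudo-likelihood parameter estimator for univariate Gaussian mixture models. arXiv:2510.14482, 2025.
\bibitem{MM} C. Maugis and B. Michel. A non asymptotic penalized criterion for Gaussian mixture model selection. {\it ESAIM Probab. Stat.} 15, 41--68, 2011.
\bibitem{Nguyen} H. D. Nguyen. Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899, 2026.
\bibitem{Seo} B. Seo and B. G. Lindsay. A universally consistent modification of maximum likelihood. {\it Statist. Sinica} 23, 467--487, 2013.
\bibitem{Shadrin} A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. {\it Acta Math.} 187, 59--137, 2001.
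\bibitem{Stein} E. M. Stein. {\it Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{TT} K. Tanaka and A. Takemura. Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. {\it Bernoulli} 12, 1003--1017, 2006.
\bibitem{Ugaheri} T. Ugaheri. On the general potential and capacity. {\it Japan. J. Math.} 20, 37--43, 1950.
\bibitem{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Ann. Statist.} 23, 339--362, 1995.
\bibitem{YS} S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. {\it Ann. Math. Statist.} 39, 209--214, 1968.
\end{thebibliography}
\end{document}
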